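# Dissipativity-based static output feedback design can take exponentially many iterations with two inputs and two outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of iterations of the QSR-dissipativity algorithms that Alves Lima, Madeira, Viana and Oliveira proposed for static output feedback with input saturation. We construct a linear plant of order $n+3$ with two inputs and two outputs whose entries, up to the unit of time, are integers of modulus at most 16. The gain $-tI$ places one pole at $1-t$ and all the others at $-1$. Nevertheless, for large $n$, every run of the stabilization algorithm whose first subproblem is solved to within 25% needs more than $2^n$ iterations. For a suitable time unit and saturation level, a nearly exact run does stop after $2^{O(n)}$ iterations. A similar lower bound holds for enlarging the region estimate, even with arbitrary Lyapunov functions. In contrast, consider a plant with one input or one output and a segment of gains whose closed-loop poles satisfy $\operatorname{Re}s\le-\alpha$ and $|s|\le\rho$. Without the saturation and state constraints, $21\rho/\alpha$ suitably chosen iterations traverse the segment, whatever the order of the plant. This is optimal up to a constant factor.

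## I. Introduction

Static output feedback (SOF) design under actuator limits leads to bilinear matrix inequalities, which are commonly handled by a sequence of linear matrix inequalities (LMIs). Alves Lima, Madeira, Viana and Oliveira [1] gave such a procedure for uncertain rational plants with saturating inputs. It builds on the dissipativity conditions of [2], whose linear case is the ellipsoidal method of [3], and on a relaxation from [4]. Their Algorithm 1 lowers a scalar $\lambda$ until a stabilizing gain is certified. Their Algorithm 2 then enlarges an ellipsoidal estimate of the region of attraction. They prove that $\lambda$ never increases [1, Theorem 2] and that Algorithm 2 stops [1, Corollary 1]. Their first example takes eight iterations, but no general bound is given.

Iterative LMI methods are local [5], and coordinate descent on bilinear inequalities can stall [6]. It was recently proved that SOF stabilization is NP-hard [7]–[9] and complete for the existential theory of the reals [10]. A stabilizing gain can also be too long to write down in polynomial time [8]. These obstructions need a growing number of gain entries: for a fixed number, a stabilizing gain can be computed in polynomial time whenever one exists [10, Theorem 2]. They therefore say nothing about iteration counts for small gain matrices.

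In this paper, we show that the guarantees of [1] cannot be strengthened to a polynomial iteration bound, even for a $2\times2$ gain and a linear plant without uncertainty.

- Theorem 1 gives a plant of order $n+3$, stabilized by $-2I$, on which Algorithm 1 needs exponentially many iterations if its first subproblem is solved to within 25%. The cause is not a local minimum, since a nearly exact run succeeds for a suitable time unit and saturation level.
- Theorem 2 gives a plant and a certified initial gain from which Algorithm 2 stays arbitrarily far from optimal for exponentially many iterations. The bound holds for every method in which consecutive gains share a local Lyapunov function. In particular, it survives the use of rational Lyapunov functions, which [1] proposes as future work.
- Theorem 3 gives upper bounds for the best choice of iterates along a segment of stabilizing gains, with the saturation and state constraints removed. With one input or one output, the bound depends only on the closed-loop poles and not on the order.

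To our knowledge, these are the first iteration bounds for this method. The lower bounds are unconditional and rest on a determinant inequality for gains that share a Lyapunov function.

Section II formulates the problem, and Section III collects the tools. Section IV contains the main results. Section V shows by examples that the upper bounds are sharp, and Section VI concludes.

**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. $\mathrm{He}\{M\}=M+M^\top$, and $M_{(k)}$ is the $k$th row of $M$. For $P\succ0$, $\mathcal E(P)=\{x:x^\top Px\le1\}$. For a stable transfer matrix, $\|\cdot\|_\infty$ is the supremum of its norm on the imaginary axis. A prime on a function of $s$ denotes its derivative.

## II. Problem formulation

### A. System description

We consider the simplest plants covered by [1],

$$\dot x=\varepsilon\big(Ax+B\,\mathrm{sat}(v)\big),\qquad y=Cx,\qquad v=Ky,\tag{1}$$

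where $x\in\mathbb R^{n_x}$, $v\in\mathbb R^m$, $y\in\mathbb R^p$, and each input saturates at $\pm\bar u$. The state polytope is $\mathcal X=[-1,1]^{n_x}$. The factor $\varepsilon>0$ fixes the unit of time. We keep it because the conditions of [1] are not invariant under a change of this unit. Poles always refer to $A_K=A+BKC$, and we write

$$p_K(s)=\det(sI-A_K),\qquad T_K(s)=C(sI-A_K)^{-1}B,\qquad T=T_0 .$$

### B. The iteration

Let $r(y,v)=y^\top Qy+2y^\top Sv+v^\top Rv$. An iteration of [1] receives the previous gain $K$. It searches for $P,N,R\succ0$, a diagonal $W\succ0$, $Q=Q^\top$, $S$, $\bar G$ and $\lambda$ such that

$$2\varepsilon x^\top P(Ax+Bv+B\varphi)+x^\top Nx-2\varphi^\top(W\varphi+Wv-\bar Gx)<r(Cx,v)\tag{2}$$

for all $(x,v,\varphi)\ne0$, and

$$\begin{bmatrix}P&\bar G_{(k)}^\top\\ \bar G_{(k)}&2W_{kk}-\bar u^{-2}\end{bmatrix}\succeq0,\quad k=1,\dots,m,\tag{3}$$

$$\mathcal E(P)\subseteq\mathcal X,\tag{4}$$

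$$Q+\mathrm{He}\{SK\}+K^\top RK\prec\lambda I.\tag{5}$$

These are the conditions of [1] for a linear plant. Inequality (5) is the Schur complement of their relaxed inequality, with the multiplier that their algorithms prescribe. The new gain is $K'=-R^{-1}S^\top$.

Algorithm 1 starts from $K=0$ and minimizes $\lambda$ at each iteration. It returns $K'$ as soon as $\lambda\le0$ or $Q-SR^{-1}S^\top\preceq0$. We call $K'$ *certified* if it arises from a feasible point with $\lambda=0$. Algorithm 2 starts from a certified gain, sets $\lambda=0$, and minimizes $\operatorname{trace}P$ at each iteration.

The inequalities are strict, so the point returned depends on the solver. We call any sequence of feasible points a *run*, and for Algorithm 1 we also require $\lambda$ to be nonincreasing.

Since $v=K'y$ minimizes $r(y,\cdot)$, we have $r(y,K'y)\le r(y,Ky)\le\lambda|y|^2$. Setting $\varphi=0$ in (2) then gives

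$$\varepsilon\,\mathrm{He}\{PA_K\}\prec\lambda C^\top C,\qquad \varepsilon\,\mathrm{He}\{PA_{K'}\}\prec\lambda C^\top C.\tag{6}$$

Either stopping test of Algorithm 1 gives $r(y,K'y)\le0$, so a returned gain makes $A_{K'}$ Hurwitz.

**Remark 1.** The method of [1] allows any differential algebraic representation of the plant. With any of them, its conditions imply $2\varepsilon x^\top P(Ax+Bv)+x^\top Nx\le r(Cx,v)$ for small $(x,v)$, hence for all $(x,v)$ by homogeneity. Thus (6) and our lower bounds on iteration counts hold for every representation.

### C. Problem statement

**Problem 1.** Suppose that a straight segment of gains, along which the closed-loop poles are well behaved, leads from the initial gain to a solution. How many iterations can be necessary, however the feasible points are selected?

## III. Theoretical preliminaries

### A. Gains that share a Lyapunov function

**Definition 1.** Gains $K$ and $K'$ are *$\sigma$-linked* if some norm on $\mathbb R^{n_x}$ induces a matrix norm with $\|e^{\tau A_K}\|_*\le e^{\sigma\tau}$ and $\|e^{\tau A_{K'}}\|_*\le e^{\sigma\tau}$ for all $\tau\ge0$.

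By the Lie product formula, the same bound then holds on the whole segment $[K,K']$. Any two points of that segment are therefore $\sigma$-linked. The next lemma is the standard invariant-norm construction [11].

**Lemma 1.** Suppose that, near the origin, a continuous positive definite function is nonincreasing along both $\dot x=A_Kx$ and $\dot x=A_{K'}x$. Then $K$ and $K'$ are $0$-linked.

*Proof.* The function has a positive minimum on a small sphere about the origin. No concatenation of the two flows can reach this sphere from a sufficiently small ball. Hence the set of finite products $M$ of matrices $e^{\tau A_K}$ and $e^{\tau A_{K'}}$, $\tau\ge0$, is bounded. The norm $|x|_*=\sup_M|Mx|$ has the required property. ∎

### B. A determinant inequality

Let $d_K(s)=\det(I-KT(s))=p_K(s)/\det(sI-A)$.

**Lemma 2.** Let $m=p$, let $K$ and $K'$ be $\sigma$-linked, and let $s>\sigma$ be real and not an eigenvalue of $A$. Then

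$$|\det(K'-K)|\;|\det T'(s)|\le\Big(\frac2{s-\sigma}\Big)^m|d_K(s)\,d_{K'}(s)|.\tag{7}$$

*Proof.* Put $Z_K=(sI-A_K)^{-1}=\int_0^\infty e^{-s\tau}e^{\tau A_K}d\tau$, and define $Z_{K'}$ likewise. Both have $*$-norm at most $1/(s-\sigma)$. So every eigenvalue of

$$Z_{K'}-Z_K=Z_{K'}B(K'-K)CZ_K$$

has modulus at most $2/(s-\sigma)$. The $m\times m$ matrix $(K'-K)CZ_KZ_{K'}B$ has the same nonzero eigenvalues. With $Z=(sI-A)^{-1}$, the resolvent identity gives

$$CZ_K=(I-TK)^{-1}CZ,\qquad Z_{K'}B=ZB(I-K'T)^{-1}.$$

Since $CZ^2B=-T'(s)$, taking determinants proves (7). ∎

### C. Construction of feasible points

**Lemma 3.** Let $P\succ0$ satisfy (4). Suppose that $\beta>0$, $\Theta=\Theta^\top$ and $K'$ satisfy

$$2x^\top P(A_{K'}x+Be)<\beta|e|^2+x^\top C^\top\Theta Cx\quad\text{for all }(x,e)\neq0.\tag{8}$$

Let $w\ge\varepsilon\beta$ satisfy $w^2|K'_{(k)}Cx|^2\le2w-\bar u^{-2}$ for all $k$ and all $x\in\mathcal E(P)$. If

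$$\varepsilon\Theta+w(K-K')^\top(K-K')\prec\lambda I,$$

then (2)–(5) have a solution with this $P$ and $\lambda$, with new gain $K'$, and with $Q-SR^{-1}S^\top=\varepsilon\Theta$.

*Proof.* Take $R=W=wI$, $S=-wK'^\top$, $Q=wK'^\top K'+\varepsilon\Theta$ and $\bar G=wK'C$. Put $y=Cx$ and $e=v+\varphi-K'y$. The left side of (2) minus its right side equals

$$2\varepsilon x^\top P(A_{K'}x+Be)-w|e|^2-\varepsilon y^\top\Theta y-w|\varphi|^2+x^\top Nx .$$

By (8), this form is negative definite for small $N\succ0$. Condition (3) follows by a Schur complement, and (5) is the last hypothesis. ∎

### D. Three classical facts

*Hurwitz polynomials.* If a monic real polynomial $\sum_k a_ks^k$ has all its roots in $\operatorname{Re}s<0$, then its coefficients are positive and all minors of its Hurwitz matrix are nonnegative [12]. The $2\times2$ minors give

$$a_k/a_{k+1}\le a_{k+2}/a_{k+3}\tag{9}$$

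whenever $k+3$ does not exceed the degree.

*Bounded real lemma* [13]. If $A$ is Hurwitz and $\|C(sI-A)^{-1}B\|_\infty<1$, then some $P\succ0$ satisfies $2x^\top P(Ax+Be)<|e|^2-|Cx|^2$ for all $(x,e)\ne0$.

*Schwarz–Pick lemma.* Let $F$ be holomorphic with positive real part. On $\operatorname{Re}s>-\alpha$ one has $|F'|/\operatorname{Re}F\le1/(\operatorname{Re}s+\alpha)$. On $\{|s|>\rho\}\cup\{\infty\}$ one has $|F'|/\operatorname{Re}F\le2\rho/(|s|^2-\rho^2)$.

## IV. Main results

### A. A plant that amplifies changes of gain

Fix an integer $c\ge16$. Constants in $O(\cdot)$ may depend on $c$ but not on $n$. The state is $x=(z_0,\dots,z_n,\xi,\zeta)\in\mathbb R^{n+3}$. Define $A,B,C$ by writing $\dot x=Ax+Bu$, $y=Cx$ as

$$\begin{aligned}
\dot z_0&=-z_0+u_2, &\dot\xi&=\xi+u_2,\\
\dot z_1&=-z_1+c(u_1-z_0), &\dot\zeta&=-\zeta+\xi+z_n,\\
\dot z_j&=-z_j+cz_{j-1}\quad(2\le j\le n),\qquad &y&=(\zeta,\ \xi+z_n)^\top .
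\end{aligned}\tag{10}$$

Under $u=-ty$, the chain $z_1,\dots,z_n$ is driven by $z_0+t\zeta$. For constant $t$, this quantity decays on its own, so the chain lies in no feedback loop. A change of $t$ makes it jump, and the chain amplifies the jump exponentially.

Put $\psi=1/(s+1)$, $h=1/(s-1)$ and $g=(c\psi)^n$. Then

$$T(s)=\begin{bmatrix}\psi\\1\end{bmatrix}\begin{bmatrix}g&\;h-g\psi\end{bmatrix}.$$

Since $T$ has rank one, $d_K=1-\operatorname{trace}(KT)$. Multiplying by $\det(sI-A)=(s+1)^{n+2}(s-1)$ gives, for $K=(k_{ij})$,

$$\begin{aligned}p_K(s)={}&(s+1)^{n+1}\big[(s+1)(s-1-k_{22})-k_{21}\big]\\&-c^n(s-1)\big[k_{12}(s+1)^2+(k_{11}-k_{22})(s+1)-k_{21}\big].\end{aligned}\tag{11}$$

In particular, $p_{-tI}(s)=(s+1)^{n+2}(s-1+t)$.

The next lemma covers all paths in the four-dimensional gain space, not only those on this line.

**Lemma 4.** Let $n$ be sufficiently large. Suppose that consecutive terms of $K_0,\dots,K_J$ are $5$-linked for (10), that $\|K_0\|\le2$, and that $J\le(c/8)^n$. Then $\|K_J-K_0\|\le1/2$.

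*Proof.* Let $\delta=n^4(7/c)^n$. We first show that $5$-linked gains $K,K'$ of norm at most $3$ satisfy $\|K'-K\|=O(\delta)$.

The roots of $p_K$ have real part at most $5$, so $p_K(s+6)=\sum a_ks^k$ is Hurwitz. After the same shift, the first term of (11) becomes

$$\sum b_ks^k=(s+7)^{n+1}\big[s^2+(12-k_{22})s+35-7k_{22}-k_{21}\big].$$

The bracket has positive, bounded coefficients. For $n\ge46$, the coefficients of $(s+7)^{n+1}$ of degrees $0,\dots,6$ are nondecreasing. Hence $0<b_0\le\dots\le b_6$ and $b_4=O(n^47^n)$.

The second term of (11) has degree at most three, so $a_k=b_k$ for $k\ge4$. Applying (9) with $k=3,2,1,0$ gives $0<a_0\le\dots\le a_4=b_4$. Thus $|a_k-b_k|\le b_4$ for all $k$. In other words, the coefficients of

$$(s+5)\big[k_{12}(s+7)^2+(k_{11}-k_{22})(s+7)-k_{21}\big]$$

are $O(\delta)$. These coefficients are an injective linear function of $(k_{12},k_{11}-k_{22},k_{21})$ that does not depend on $n$. We conclude that

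$$|k_{12}|+|k_{21}|+|k_{11}-k_{22}|=O(\delta),\qquad d_K(6)=\frac{a_0}{5\cdot7^{n+2}}=O(n^4).\tag{12}$$

The same holds for $K'$.

Differentiating $T$ gives

$$\det T'=\psi'(gh'-g'h)-(g\psi')^2 .$$

At $s=6$ we have $g=(c/7)^n$ and $g'=-ng/7$, so $\det T'(6)=-7^{-4}g^2+O(ng)$. Lemma 2 with $\sigma=5$ and $s=6$, together with (12), now yields $\det(K'-K)=O(\delta^2)$.

Write $K'-K=\tau I+E$ with $\operatorname{trace}E=0$. By (12), $\|E\|=O(\delta)$. Since $\det(K'-K)=\tau^2+\det E$, we also get $\tau=O(\delta)$. This proves the bound on one step.

Now suppose that some $K_j$ is farther than $1/2$ from $K_0$. Take the first such $j$, and replace $K_j$ by a point of $[K_{j-1},K_j]$ at distance exactly $1/2$ from $K_0$. Consecutive terms of $K_0,\dots,K_j$ are still $5$-linked, and all have norm at most $3$. Therefore $1/2\le O(J\delta)=O(n^4(7/8)^n)$, which fails for large $n$. ∎

### B. The stabilization algorithm

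**Theorem 1.** Consider (1) with the matrices of (10) and $n$ sufficiently large.

(i) For all $\varepsilon,\bar u>0$, the infimum of $\lambda$ at the first iteration of Algorithm 1 is $8\varepsilon/5$. No run whose first value of $\lambda$ is at most $2\varepsilon$ returns within $(c/8)^n$ iterations.

(ii) Fix $\eta\in(0,1/10]$ and let $\bar u=3$. For a suitable rational $\varepsilon$ with $O(n)$ bits, some run returns after $O((2c)^{2n})$ iterations. At each of its iterations, $\lambda\le\max\{\lambda^*,0\}+4\eta\varepsilon$, where $\lambda^*$ is the infimum for that iteration. The constants may depend on $\eta$.

*Proof.* *Step 1: the lower bound.* By (4), the square of each coordinate of $x$ is at most $x^\top Px$. Hence $C^\top C\preceq5P$. If $\lambda\le2\varepsilon$, then (6) gives $\mathrm{He}\{PA_K\}\preceq10P$ and $\mathrm{He}\{PA_{K'}\}\preceq10P$. So consecutive gains are $5$-linked through the norm $(x^\top Px)^{1/2}$. By Lemma 4, every gain produced within $(c/8)^n$ iterations has $\|K\|\le1/2$.

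For such a gain, $1+k_{21}+k_{22}\ge1-1/\sqrt2$. By (11), the coefficient of $s^4$ in $p_K$ is

$$\binom{n+1}2-k_{22}\binom{n+1}3-(1+k_{21}+k_{22})\binom{n+1}4,$$

which is negative for large $n$. So $A_K$ is not Hurwitz, and the algorithm has not returned.

*Step 2: a lower bound on $\lambda$ along the line.* For $0\le t\le1+\eta$, the matrix $A_{-tI}$ has the eigenvalue $1-t$ with eigenvector $\chi_t$ given by

$$\xi=1,\qquad\zeta=\frac1{2-t},\qquad z_0=-\frac t{2-t},\qquad z_1=\dots=z_n=0 .$$

Define the nonincreasing function

$$\ell(t)=\frac{2\max\{1-t,0\}}{|C\chi_t|^2},\qquad |C\chi_t|^2=1+(2-t)^{-2}.$$

Suppose the previous gain is $-tI$ with $t\le1$. Evaluating (6) on $\chi_t$ and using $\chi_t^\top P\chi_t\ge1$ gives

$$\lambda^*\ge\varepsilon\ell(t).\tag{13}$$

Note that $\ell(0)=8/5$.

*Step 3: certificates along the line.* Use the coordinates $\xi$ and

$$\tilde z=\big(z_0+t\zeta,\ z_1,\dots,z_n,\ \zeta-\xi/(2-t)\big)^\top .$$

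Then $x=\xi\chi_t+U_t\tilde z$. This change of coordinates and its inverse are bounded uniformly in $n$ and $t$. Along $\dot x=A_{-tI}x$,

$$\dot\xi=(1-t)\xi-tz_n,\qquad\dot{\tilde z}=F_t\tilde z,$$

where $F_t$ is lower bidiagonal, with diagonal entries $-1$ and subdiagonal entries of modulus at most $c$. Hence

$$\|e^{\tau F_t}\|\le e^{-\tau}\sum_{k\le n+1}\frac{(c\tau)^k}{k!}\le(2c)^{n+1}e^{-\tau/2}.$$

The solution of $\mathrm{He}\{H_tF_t\}=-I$ therefore satisfies $(2c+2)^{-1}I\preceq H_t\preceq(2c)^{2n+2}I$.

Let $m_t\geq1$ be the largest squared coordinate of $\chi_t$, which equals $1$ for $t\le1$. Set

$$V_t(x)=x^\top P_tx=(1+\eta)m_t\xi^2+M\tilde z^\top H_t\tilde z .$$

Each squared coordinate of $x$ is at most $(1+\eta)m_t\xi^2+(1+1/\eta)|U_t\tilde z|^2$. So (4) holds once $M$ exceeds a constant independent of $n$ and $t$.

Put $\mu(t)=(1+\eta)\ell(t)+\eta$ for $t<1+\eta$, and $\mu(1+\eta)=0$. Then

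$$\dot V_t-\mu(t)|y|^2=\big[2(1+\eta)m_t(1-t)-\mu(t)|C\chi_t|^2\big]\xi^2-M|\tilde z|^2+O\big(|\xi||\tilde z|+|\tilde z|^2\big),$$

where the last term does not involve $M$. The bracket is at most $-\eta$ in each of the cases $t\le1$, $1<t<1+\eta$ and $t=1+\eta$. We can thus fix $M$ and $\theta>0$, independent of $n$ and $t$, so that $\dot V_t-\mu(t)|y|^2\le-\theta|x|^2$.

Let $\beta$ be the least integer exceeding $\sup_t\|P_tB\|^2/\theta$. Then $\beta=O((2c)^{4n})$, and (8) holds with $P=P_t$, $K'=-tI$ and $\Theta=\mu(t)I$.

Apply Lemma 3 with $t=0$, $K=K'=0$ and $w$ large. It shows that every $\lambda>\varepsilon\mu(0)$ is feasible at the first iteration. Letting $\eta\to0$ and using (13) completes (i).

*Step 4: a successful run.* Take $\bar u=3$, $\varepsilon=1/(9\beta)$ and $w=1/9$. The condition on $w$ in Lemma 3 holds because each component of $tCx$ has modulus at most $3$ on $\mathcal X$.

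Divide $[0,1+\eta]$ by points $0=t_0<\dots<t_J=1+\eta$ into $J=O(\sqrt\beta)$ equal parts shorter than $\sqrt{\eta/\beta}$. By Lemma 3, the move from $-t_{j-1}I$ to $-t_jI$ is feasible with $\lambda_j=\varepsilon(\mu(t_j)+\eta)$. These values are positive and nonincreasing, and

$$\lambda_j\le\varepsilon\big((1+\eta)\ell(t_{j-1})+2\eta\big)\le\varepsilon\ell(t_{j-1})+4\eta\varepsilon .$$

By (13), this is the stated accuracy. Finally, $Q-SR^{-1}S^\top=\varepsilon\mu(t_j)I$, so the run returns exactly at $j=J$. ∎

For $c=16$, the lower bound is $2^n$. The instances in (ii) have size polynomial in $n$, so no iteration bound polynomial in the order and the bit size is possible.

### C. The enlargement algorithm

Let $L\ge1$, and extend (10) by a state $q$ with $\dot q=-q$. Replace $u_2$ by $u_2+3Lq$ in the state equations, and add $Lq$ to the second output. The equation of $\zeta$ is unchanged. Take $\bar u=9L$ and $\mathcal X=[-1,1]^{n+4}$.

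**Theorem 2.** Let $n$ be sufficiently large. For every $L\ge1$ there is an $\varepsilon>0$ such that the extended plant has the following properties.

(i) Every gain $-tI$ with $2\le t\le3$ is certified. The gain $-3I$ is certified with a matrix $P$ that does not depend on $L$.

(ii) In every run of Algorithm 2 from $-2I$, all ellipsoids produced within $(c/8)^n$ iterations lie in the slab $|q|\le27/L$.

(iii) More generally, take any sequence of gains from $-2I$ in which consecutive closed loops share a local Lyapunov function, in the sense of Lemma 1. For each gain reached within $(c/8)^n$ steps, every positively invariant subset of $\mathcal X$ lies in this slab.

*Proof.* (i) Let $A,B,C$ denote the matrices of (10). For $t\in[2,3]$, choose $P_t\succeq I$, continuous in $t$, with $\mathrm{He}\{P_tA_{-tI}\}\preceq-I$. Choose $\beta>\max_t\|P_tB\|^2$. Neither choice involves $L$.

Under the gain $-tI$, the state $q$ acts on the other states only through the term $(3-t)Lq$ added to $u_2$. Hence (8) holds for the extended plant with $\Theta=0$ and $P=\mathrm{diag}(P_t,\pi_t)$, where $\pi_t\ge1$ is large enough and $\pi_3=1$. By strictness, it also holds with some $\Theta\prec0$.

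Take $w=\bar u^{-2}$ and $\varepsilon=w/\beta$. On $\mathcal X$, each component of $ty$ has modulus at most $3(2+L)\le\bar u$. So Lemma 3 applies with $K=K'=-tI$ and $\lambda=0$.

(iii) Restrict the Lyapunov functions to the invariant subspace $q=0$. By Lemma 1, consecutive gains are $0$-linked for (10), hence $5$-linked. By Lemma 4, each gain in question satisfies $\|K+2I\|\le1/2$.

On $\mathcal X$ we have $|Ky|\le\frac52\sqrt{10}\,L<\bar u$, so no input saturates there. In the time variable $\tau$ that absorbs $\varepsilon$, a trajectory remaining in $\mathcal X$ obeys

$$\dot\xi=\xi+k_{21}\zeta+k_{22}(\xi+z_n)+(k_{22}+3)L\,q(0)e^{-\tau}.$$

The first three terms have total modulus at most $13/2$, and $k_{22}+3\ge1/2$. Integrating over $0\le\tau\le1$ gives $\frac12(1-e^{-1})L|q(0)|\le2+13/2$. Thus $|q(0)|\le27/L$.

(ii) By (6) with $\lambda=0$, consecutive gains share the Lyapunov function $x^\top Px$. Each $\mathcal E(P)$ lies in $\mathcal X$, where no input saturates, and is therefore invariant. Now apply (iii). ∎

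As $L\to\infty$ with $n$ fixed, the ellipsoids in (ii) are worse than the one in (i) by an unbounded factor, both in volume and in $\operatorname{trace}P$.

**Remark 2.** Suppose that $x^\top Px$ is replaced in Algorithm 2 by any positive definite $\mathcal C^1$ storage function $V$, rational or not. The inequality $\dot V\le r(y,v)$ and (5) still make $V$ a Lyapunov function for both $K$ and $K'$, so (iii) applies. The same is true if the sector condition is sharpened, and for the classical alternation between a Lyapunov function and a gain.

### D. Upper bounds

We now remove the saturation and state constraints. Call $K\to K'$ a *QSR step* if there are $P,R\succ0$, $Q$ and $S$ such that $K'=-R^{-1}S^\top$, (5) holds with $\lambda=0$, and

$$2x^\top P(Ax+Bv)<r(Cx,v)\quad\text{for all }(x,v)\ne0 .$$

As in (6), the two ends of a QSR step are $0$-linked.

**Theorem 3.** Let $(A,B,C)$ be any linear plant. Suppose that, for every $K\in[K_a,K_b]$, the eigenvalues of $A_K$ lie in $\Lambda=\{s:\operatorname{Re}s\le-\alpha,\ |s|\le\rho\}$, where $0<\alpha\le\rho$. Put $\kappa=\rho/\alpha$.

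(i) If $K_b-K_a$ has rank at most one, in particular if $m=1$ or $p=1$, then at most $21\kappa$ QSR steps lead from $K_a$ to $K_b$.

(ii) For any rank, if also $\|A_{K_a}\|,\|A_{K_b}\|\le\rho$, then at most $3(2\kappa)^{n_x}$ QSR steps suffice.

*Proof.* Let $\Delta=K-K'$. We claim that $K\to K'$ is a QSR step if $A_{K'}$ is Hurwitz and

$$\|R^{1/2}\Delta\,T_{K'}R^{-1/2}\|_\infty<1\quad\text{for some }R\succ0.\tag{14}$$

Indeed, for small $\epsilon_0>0$, the bounded real lemma gives strict dissipativity with respect to

$$r(y,v)=(v-K'y)^\top R(v-K'y)-y^\top(\Delta^\top R\Delta+\epsilon_0I)y,$$

and this supply rate satisfies $r(y,Ky)=-\epsilon_0|y|^2$.

(i) Write $K_\theta=K_a+\theta ab^\top$ for $0\le\theta\le1$, and let $\phi_\theta=p_{K_\theta}$. By the matrix determinant lemma, $\phi_\theta=(1-\theta)\phi_0+\theta\phi_1$ and

$$-b^\top T_{K_\theta}a=\frac{\phi_1-\phi_0}{\phi_\theta}=:\Psi_\theta .$$

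Take $R^{-1}=aa^\top+\epsilon_1I$ in (14) and let $\epsilon_1\to0$. Since $a^\top Ra<1$, this shows that $K_\theta\to K_{\theta'}$ is a QSR step whenever

$$|\theta-\theta'|\;\|\Psi_{\theta'}\|_\infty<1.\tag{15}$$

If $\phi_1=\phi_0$, one step suffices. Otherwise we bound $\int_0^1\|\Psi_\theta\|_\infty d\theta$.

The function $f=\phi_1/\phi_0$ is holomorphic outside $\Lambda$, with $f(\infty)=1$. It omits $(-\infty,0]$ there, because no $\phi_\theta$ vanishes outside $\Lambda$. Its principal square root $F$ thus has positive real part.

Let $\vartheta=\arg f\in(-\pi,\pi)$. We have $\Psi_\theta'=f'/(1-\theta+\theta f)^2$, and the $\theta$-derivative of $\arg(1-\theta+\theta f)$ is $\operatorname{Im}f/|1-\theta+\theta f|^2$. Therefore

$$\int_0^1|\Psi_\theta'|\,d\theta=\frac{|f'|\,\vartheta}{|f|\sin\vartheta}=\frac{|F'|}{\operatorname{Re}F}\cdot\frac{\vartheta}{\sin(\vartheta/2)}\le\pi\frac{|F'|}{\operatorname{Re}F},$$

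where the case $\vartheta=0$ is understood by continuity.

Since $\Psi_\theta$ is real rational and vanishes at infinity, $\|\Psi_\theta\|_\infty\le\int_0^\infty|\Psi_\theta'(i\omega)|\,d\omega$. Exchange the integrals and apply the two Schwarz–Pick bounds, for $\omega\le2\rho$ and $\omega>2\rho$ respectively:

$$\int_0^1\|\Psi_\theta\|_\infty\,d\theta\le\pi\left(\frac{2\rho}\alpha+\int_{2\rho}^\infty\frac{2\rho\,d\omega}{\omega^2-\rho^2}\right)=\pi(2\kappa+\ln3)\le10\kappa .\tag{16}$$

Now let $D(\theta)=1/\|\Psi_\theta\|_\infty$. Since $1/\Psi_\theta=\theta+\phi_0/(\phi_1-\phi_0)$, the function $D$ is the distance from $\theta$ to a fixed set. It is positive and $1$-Lipschitz.

Starting from $\theta'=1$, choose predecessors by the rule $\theta=\max\{0,\theta'-\frac34D(\theta')\}$. Each step satisfies (15). Each step with $\theta>0$ contributes at least

$$\int_0^{3D(\theta')/4}\frac{d\tau}{D(\theta')+\tau}=\ln\frac74>\frac12$$

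to the integral in (16). Hence $0$ is reached in at most $20\kappa+1\le21\kappa$ steps.

(ii) We bound the resolvent as in [14]. In a Schur form of $A_K$, the strictly triangular part has norm at most $2\rho$. So, on the whole segment,

$$\|(i\omega I-A_K)^{-1}\|\le\sum_{j<n_x}\frac{(2\rho)^j}{\alpha^{j+1}}\le\frac2\alpha(2\kappa)^{n_x-1}.$$

Divide the segment into $J$ equal parts, so that $\|B\Delta C\|\le2\rho/J$. Take $R=B^\top B+\epsilon_1I$. Then $\|BR^{-1/2}\|\le1$, and $\|R^{1/2}\Delta C\|\to\|B\Delta C\|$ as $\epsilon_1\to0$. Thus (14) holds as soon as $J>2(2\kappa)^{n_x}$. ∎

**Remark 3.** For $m=1$, any $\bar u$ and all small $\varepsilon$, the steps in (i) also satisfy the full conditions (2)–(5) with $\lambda=0$. Indeed, each step gives (8) with $\beta=1$ and $\Theta=-\Delta^\top\Delta-\epsilon_0I$. Multiply $(P,\beta,\Theta)$ by $1/(\varepsilon\bar u^2)$, which shrinks the ellipsoid, and apply Lemma 3 with $w=\bar u^{-2}$. Theorem 3 asserts that short sequences exist, not that a given solver finds them.

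## V. Examples

Two analytical examples show that Theorem 3 is sharp. Both lower bounds hold for all sequences of $0$-linked gains, and hence for arbitrary shared Lyapunov functions.

### A. Example 1: one input and one output

Let $\kappa\ge2$ and $\Omega=\sqrt{\kappa^2-1}$. Consider

$$A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$

The gain $K=\nu^2$ gives the poles $-1\pm i\nu$. The segment from $\Omega^2/4$ to $\Omega^2$ therefore satisfies the hypothesis of Theorem 3 with $\alpha=1$ and $\rho=\kappa$.

We use the classical argument of pumping a swing. Let $\Omega/2\le\nu<\nu'\le\Omega$. Apply the gain $\nu'^2$ for time $\pi/(2\nu')$, and then the gain $\nu^2$ for time $\pi/(2\nu)$. This multiplies the state $(1,0)^\top$ by

$$-\frac{\nu'}\nu\exp\Big(-\frac\pi{2\nu}-\frac\pi{2\nu'}\Big).$$

If the two gains are $0$-linked, this factor has modulus at most one. Then $(\nu'-\nu)/\Omega\le\ln(\nu'/\nu)\le2\pi/\Omega$, so $\nu'-\nu\le2\pi$.

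Clipping a sequence of gains to $[\Omega^2/4,\Omega^2]$ keeps distinct consecutive terms linked. Every sequence joining the endpoints therefore has at least $\Omega/(4\pi)\ge\kappa/15$ steps.

### B. Example 2: two inputs and two outputs

Take the plant (10) and the segment from $-2I$ to $-3I$. All closed-loop poles lie in $[-2,-1]$. A rank-one segment with such poles could be traversed in at most 42 steps, whatever the order. By Lemma 4, this rank-two segment needs more than $(c/8)^n$ steps for large $n$, even if the iterates leave it.

On the segment, $\|A_K\|\le(1+c+\sqrt2)+3\sqrt2\,c\le6c$. So Theorem 3(ii) applies with $\kappa=6c$. Table I compares the bounds.

**Table I.** Worst-case number of QSR steps joining the ends of a segment of stabilizing gains.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Theorem 3(i), $\kappa\ge2$ | $\kappa/15$ | $21\kappa$ |
| Theorem 3(ii), $m=p=2$, $\kappa=6c$, $n_x$ large | $(\kappa/48)^{n_x-3}$ | $3(2\kappa)^{n_x}$ |

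The plant (10) is very sensitive: by (12), its stabilizing gains of norm at most 3 lie exponentially close to a line. Sensitivity alone does not explain the lower bound, because Theorem 3(i) assumes nothing about robustness or about the norms of $A$, $B$ and $C$.

## VI. Conclusion

The monotonicity and termination results of [1] cannot be improved to polynomial bounds for reaching a stabilizing gain or a near-optimal ellipsoid. This already fails for linear plants with four gain entries, a class in which stabilization is solvable in polynomial time. For the enlargement algorithm, richer Lyapunov functions do not remove the obstruction. For unconstrained steps along a segment with poles in a fixed compact subset of the open left half-plane, two inputs and two outputs are exactly where the step count can begin to grow with the order.

The lower bounds do not cover methods whose consecutive gains need not share a Lyapunov function, such as slack-variable iterations in the style of [4]. Whether those methods traverse the segment of Example 2 in polynomially many iterations remains open.
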